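# THE TYPE II ERROR OF PORTMANTEAU TESTS WITH INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the power of a portmanteau test tends to one when the variance is infinite. The number of lags is fixed, and the errors have Pareto-like tails of index $0<\alpha<2$ and a density satisfying a matching bound, as stable laws do. Against any causal ARMA alternative that is autocorrelated at one of the tested lags, the type II error of the Box–Pierce and Peña–Rodríguez tests for randomness is asymptotic to $Kn^{-3/2}(\log n)^{1/2}$. The rate depends neither on $\alpha$ nor on the model, and $K$ is explicit. Asymptotically, failures are caused by a single innovation at an end of the sample. Removing a few end terms from the denominator of the autocorrelations preserves the null limit and lowers the error by a power of $n$. The rate $n^{-3/2}(\log n)^{1/2}$ also holds for residual checks of an AR($p$) model fitted by the Burg algorithm, provided the true model is invertible, has simple autoregressive roots and more than $p$ parameters, and enough lags are used. A double root can make the rate slower.

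**Keywords.** ARMA models, Burg algorithm, Infinite variance, Portmanteau test, Power, Small-ball probability

## 1. INTRODUCTION

Null distributions of portmanteau statistics under stable Paretian errors are well understood. Davis and Resnick (1986) found the limit law of the sample autocorrelations, and Runde (1997) that of the statistic of Box and Pierce (1970). Lin and McLeod (2008) treated the statistic of Peña and Rodríguez (2002), residual checks and Monte-Carlo calibration. Tests using trimmed or ranked residuals were given by Lee and Ng (2010) and Cui et al. (2012). Power has been examined mainly by simulation. We ask how likely these tests are to miss a fixed alternative, and what a sample looks like when they do.

For Gaussian series such error probabilities are exponentially small (Bercu et al., 1997; Boucheron and Gassiat, 2006), and Bercu et al. showed that end terms can alter the exponent. With heavy tails, rare events are typically caused by a few large values (Mikosch and Wintenberger, 2013; Rhee et al., 2019). We use that principle. It does not suffice here, because the acceptance region shrinks to a point and a small-ball estimate is also needed. We know of no earlier determination of the rate.

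In §2 we state the assumptions. In §3 we find the type II error of the tests for randomness, compare the two statistics, treat the Monte-Carlo test and give a modification with a faster rate. In §4 we consider diagnostic checks of fitted AR models. The theorems are proved in the appendices.

## 2. THE MODEL AND THE TEST STATISTICS

Let $\{Z_t\}$ be IID with density $f$, and suppose that for some $0<\alpha<2$,

$$x^\alpha P(|Z_t|>x)\to1\quad(x\to\infty),\qquad f(x)\le C(1+|x|)^{-1-\alpha}.\tag{1}$$

Every non-Gaussian stable law satisfies (1) after a change of scale, which does not affect the statistics. We observe $X=(X_1,\dots,X_n)$ from the stationary process

$$\phi(B)X_t=\theta(B)Z_t,\qquad X_t=\sum_{j\ge0}\psi_jZ_{t-j}.\tag{2}$$

Here $\phi$ and $\theta$ are coprime polynomials of degrees $p_0$ and $q_0$, $\phi(0)=\theta(0)=1$, and $\phi(z)\ne0$ for $|z|\le1$. Conditions (1) and (2) are assumed throughout.

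For a sequence $x$, write $c_h(x)=\sum_tx_tx_{t+h}$ and $|x|^2=c_0(x)$. Fix $m\ge1$ and put

$$r_h=c_h(X)/c_0(X),\qquad\gamma_h=c_h(\psi),\qquad\mathbf r=(r_1,\dots,r_m),\qquad\boldsymbol\gamma=(\gamma_1,\dots,\gamma_m).$$

With $\epsilon_n=(\log n/n)^{1/\alpha}$, the two statistics are

$$Q_{\rm BP}=\epsilon_n^{-2}\sum_{h=1}^mr_h^2,\qquad\hat D=\epsilon_n^{-2}\{1-(\det\mathbf R)^{1/m}\},\qquad\mathbf R=(r_{|i-j|})_{0\le i,j\le m}.$$

Let $\|x\|^2=\sum_{h=1}^m\omega_hx_h^2$, where $\omega_h=1$ for $Q_{\rm BP}$ and $\omega_h=(m+1-h)/m$ for $\hat D$. Expanding the determinant gives

$$1-(\det\mathbf R)^{1/m}=\|\mathbf r\|^2+O(|\mathbf r|^3).\tag{3}$$

By Hadamard's inequality, the left side vanishes only at $\mathbf r=0$.

For IID symmetric stable data, $\mathbf r/\epsilon_n$ converges in law to $(W_1,\dots,W_m)$, where $W_h=S_h/S_0$ (Davis and Resnick, 1986). The $S_h$ are independent, $S_0$ is positive $\alpha/2$-stable, and the others are identically distributed and symmetric $\alpha$-stable. Each statistic therefore has null limit $\sum\omega_hW_h^2$.

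Except in §3.3, a test accepts when its statistic is at most $\ell_n$, where $\ell_n\to\ell\in(0,\infty)$. This covers exact and asymptotic critical values for that null hypothesis at any fixed level. The probability of acceptance under (2) is denoted by $\beta_n$.

## 3. PORTMANTEAU TESTS FOR RANDOMNESS

*3.1 Asymptotic Type II Error*

The innovation $Z_s$ contributes $Z_se_s$ to the sample, where $e_s=(\psi_{t-s})_{1\le t\le n}$ and $\psi_j=0$ for $j<0$. Near the ends, only part of the impulse response is seen. As $n\to\infty$, that part is $(\psi_0,\dots,\psi_j)$ for $Z_{n-j}$, $j\ge0$, and $(\psi_j,\psi_{j+1},\dots)$ for $Z_{1-j}$, $j\ge1$.

Call such an innovation *silent* if its partial response $e$ is non-zero and $c_1(e)=\dots=c_m(e)=0$. The last innovation is always silent. Put

$$\kappa=\sum_{\text{silent}}|e|^\alpha,\qquad A_\alpha=\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}.$$

**THEOREM 1.** *Suppose $\boldsymbol\gamma\ne0$. Then $1\le\kappa<\infty$. For every $\tau>0$, uniformly in $n^{-2/\alpha+\tau}\le\epsilon\le n^{-\tau}$,*

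$$P(\|\mathbf r\|\le\epsilon)\sim\frac{A_\alpha\kappa}{n}\left(\frac{\epsilon}{\|\boldsymbol\gamma\|}\right)^{\alpha/2}.\tag{4}$$

*Conditionally on this event, with probability tending to one, $|X-Z_se_s|=o(|X|)$ for some silent innovation $Z_s$. For both $Q_{\rm BP}$ and $\hat D$,*

$$\beta_n\sim A_\alpha\kappa\left(\frac{\ell}{\sum_{h=1}^m\omega_h\gamma_h^2}\right)^{\alpha/4}\frac{\sqrt{\log n}}{n^{3/2}}.\tag{5}$$

The proof is given in Appendix A.

**Remark 1:** The rate has a simple explanation. A very large $Z_n$ inflates the denominator of $r_h$, and the sample ends before its effect on later values is seen. To force acceptance, $Z_n^2$ must be of order $n^{2/\alpha}/\epsilon_n$. This has probability of order $\epsilon_n^{\alpha/2}/n$, in which $\alpha$ cancels. Most of the proof consists in showing that cancellation in the numerators is less likely.

**Remark 2:** The ordinary $\chi^2$ calibration has $\epsilon$ of order $n^{-1/2}$. By (4), its type II error has the larger order $n^{-1-\alpha/4}$.

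*3.2 Comparison of the $Q_{\rm BP}$ and $\hat D$ Tests*

Lin and McLeod (2008) found $\hat D$ to be the more powerful residual check in their simulations. For tests of randomness, (5) gives a criterion. Let $\ell_Q$ and $\ell_D$ be the limiting critical values at a common level, and let $\omega_h=(m+1-h)/m$.

**COROLLARY 1.** *Let $m\ge2$ and $\boldsymbol\gamma\neq0$. The type II error of $\hat D$ divided by that of $Q_{\rm BP}$ tends to*

$$\left(\frac{\ell_D\sum\gamma_h^2}{\ell_Q\sum\omega_h\gamma_h^2}\right)^{\alpha/4}.$$

*At all levels below a threshold depending only on $\alpha$ and $m$, this limit is less than one whenever $|\gamma_1|\ge\dots\ge|\gamma_m|$. If $\gamma_1=\dots=\gamma_{m-1}=0$, it exceeds one at every level.*

*Proof.* The limit follows from (5). The tails of the independent variables $\omega_hS_h^2$ add, and $1/S_0$ has all moments. Hence $P(\sum\omega_hW_h^2>x)\sim Cx^{-\alpha/2}\sum\omega_h^{\alpha/2}$, with $C$ independent of the weights. As the level tends to zero,

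$$\ell_D/\ell_Q\to\Big(m^{-1}\sum\omega_h^{\alpha/2}\Big)^{2/\alpha}<m^{-1}\sum\omega_h.$$

For non-increasing $|\gamma_h|$, Chebyshev's sum inequality gives $m^{-1}\sum\omega_h\le\sum\omega_h\gamma_h^2/\sum\gamma_h^2$. The last assertion holds because $\ell_D>\ell_Q/m$. $\square$

*3.3 The Monte-Carlo Test*

The procedure of Lin and McLeod (2008, Appendix B) estimates $\alpha$ by $\hat\alpha$ and simulates $\nu$ IID stable series of that index, which we take to be symmetric. It accepts when at least $j$ simulated statistics are as large as the observed one. This corresponds to level $j/(\nu+1)$.

**THEOREM 2.** *Let the errors be symmetric stable, let $\boldsymbol\gamma\ne0$, and fix $2\le j\le\nu$. Suppose that $P(|\hat\alpha-\alpha|>\log^{-2}n)=O(n^{-3/2})$ under (2). Then (5) holds for the Monte-Carlo test with $\ell^{\alpha/4}$ replaced by $E\Lambda^{\alpha/4}<\infty$, where $\Lambda$ is the $j$th largest of $\nu$ independent copies of $\sum\omega_hW_h^2$.*

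The proof is given in Appendix B.

**Remark 3:** The condition on $\hat\alpha$ holds for the characteristic-function estimator $\log_2\{\log\hat g(2)/\log\hat g(1)\}$, where $\hat g(u)=n^{-1}\sum\cos uX_t$ (cf. Press, 1972). Indeed, $X_t$ is symmetric $\alpha$-stable, and it suffices to truncate the filter at lag $\lceil\log^2n\rceil$ and apply Hoeffding's inequality along subsequences of independent terms. We have not verified the condition for the quantile estimator used by Lin and McLeod.

*3.4 A Test with a Faster Rate*

Theorem 1 suggests removing the ends of the sample from the denominator only. Let $L=\lceil\log^2n\rceil$ and

$$c_0^*=\sum_{2L<t\le n-L}X_t^2,\qquad r_h^*=c_h(X)/c_0^*.$$

For IID data, $E\{1-c_0^*/c_0(X)\}=3L/n$. Hence $\epsilon_n^{-2}\|\mathbf r^*\|^2$ has the same null limit as the original statistic.

**THEOREM 3.** *If $\boldsymbol\gamma\neq0$, the test based on $\epsilon_n^{-2}\|\mathbf r^*\|^2$ has type II error at most*

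$$n^{-1-\min(1,1/\alpha)+o(1)}.$$

*This exponent is attained by AR(1) alternatives with symmetric stable errors when $1\le\alpha<2$.*

The proof is given in Appendix C. Since $\min(1,1/\alpha)>1/2$, the gain over (5) is a power of $n$ for every $\alpha<2$.

*3.5 Illustrative Example*

For the MA(1) model with coefficient $\theta_1\ne0$, the silent innovations are $Z_n$ and $Z_0$, so $\kappa=1+|\theta_1|^\alpha$. For $X_t=\varphi X_{t-1}+Z_t$ with $\varphi\neq0$, only $Z_n$ is silent. With Cauchy errors and $m=1$, the latter model gives

$$\beta_n\sim\frac2\pi\,\ell^{1/4}\left(\frac{1-\varphi^2}{|\varphi|}\right)^{1/2}\frac{\sqrt{\log n}}{n^{3/2}}.$$

In this example the $\chi^2$ test has error of order $n^{-5/4}$, and the test of §3.4 has error $n^{-2+o(1)}$.

## 4. DIAGNOSTIC CHECK FOR FITTED AR($p$) MODELS

As in the power study of Lin and McLeod (2008), we fit the model by the Burg algorithm. Starting from $\pi_0=1$, it computes

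$$\pi_{j+1}(z)=\pi_j(z)-k_{j+1}z^{j+1}\pi_j(1/z),\qquad k_{j+1}=\frac{2\sum_{t=j+2}^nu_tu'_t}{\sum_{t=j+2}^n(u_t^2+u_t'^2)},\tag{6}$$

where $u_t=\pi_j(B)X_t$ and $u'_t=\pi_j(B^{-1})X_{t-j-1}$. The residuals are $\pi_p(B)X_t$, $1\le t\le n$, with unobserved values set to zero. The two statistics are now formed from the residual autocorrelations.

**THEOREM 4.** *(a) Suppose that $p_0+q_0>p\ge1$, that $\theta$ has no zero in $|z|<1$, and that the zeros of $\phi$ are simple. There is an $m_0$, depending on $\phi$, $\theta$ and $p$, such that for each $m\ge m_0$ both residual tests satisfy*

$$\beta_n\sim K\ell^{\alpha/4}\,\frac{\sqrt{\log n}}{n^{3/2}}.$$

*Here $K$ is the right side of (7) below for the residual autocorrelations, and $A_\alpha\|\boldsymbol\gamma\|^{-\alpha/2}\le K<\infty$.*

*(b) Suppose that $(1-\varphi B)^2X_t=Z_t$, with $0<|\varphi|<1$ and symmetric stable errors, and that $p=1$. For each $m$ there is a $c>0$ such that $\beta_n\ge cn^{-1}(\log n/n)^{1/(2\alpha)}$ for large $n$. Thus the conclusion of (a) fails for this model when $\alpha>1$.*

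The proof is given in Appendix D.

**Remark 4:** The lower bound on $K$ is the contribution of the last innovation. It involves $\boldsymbol\gamma$ and not the residual autocorrelations, because a very large last value pulls the Burg estimates to zero.

## 5. CONCLUDING REMARK

The results are asymptotic, and we make no claim about their accuracy for short series. They do not cover mean-corrected statistics, least-squares residuals, or Monte-Carlo calibration of the residual tests.

## APPENDIX A: PROOF OF THEOREM 1

*A.1 A General Small-Ball Result*

Put $a=\alpha/2$ and $N=n^{1/a}$, and fix $M\ge1$. For $x\in\mathbb R^n$, let $V(x)$ be the vector consisting of $c_0(x),\dots,c_M(x)$ and the *corner products* $x_ix_j$ and $x_{n+1-i}x_{n+1-j}$, $1\le i\le j\le M$. Let $V(x,y)$ be the associated symmetric bilinear map, so that $|V(x,y)|\le C|x||y|$. For a vector $w$ of this format, write $w_0$ for its $c_0$ coordinate and $\bar w=w/w_0$.

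Three kinds of limiting vector occur.

- A response far from both ends gives $v=(\gamma_0,\dots,\gamma_M;0)$, with zero corner products.
- Two such responses at distance $j\ge1$, with coefficients $(y,y')\neq0$, give the *pair vector* $(y^2+y'^2)v+yy'v_j$. Here $v_j$ has lag coordinates $\gamma_{|h-j|}+\gamma_{h+j}$ and zero corner products.
- The *edge vectors* $w_b$ are the non-zero limits of $V(e_b)$ as $n\to\infty$, with either $b$ or $n-b$ held fixed. We call either case a fixed position $b$.

Let $\mathcal K$ be the closure of the set of all $\overline{w+tv}$, where $t\ge0$ and $w$ is a pair or edge vector. It is compact and contains $\bar v$.

**PROPOSITION.** *Let $\Phi$ be an $\mathbb R^m$-valued rational function, homogeneous of degree zero, whose denominators do not vanish on $\mathcal K$. Suppose that $\Phi(v)\ne0$, and that the directional derivative $D\Phi(w)v$ is non-zero on $\mathcal K_0=\{w\in\mathcal K:\Phi(w)=0\}$. Then, for any sequence $\epsilon$ in the range of Theorem 1,*

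$$n\epsilon^{-a}P\{\|\Phi(V(X))\|\le\epsilon\}\to A_\alpha\sum_{b:\,\Phi(w_b)=0}\|D\Phi(w_b)v\|^{-a}<\infty.\tag{7}$$

The proof occupies A.2–A.5. Write $\mathcal A$ for the event in (7). The letters $c,C$ denote positive constants, and *negligible* means smaller than every power of $1/n$.

*A.2 Preliminaries*

With $L=\lceil\log^2n\rceil$, call $s\le n$ *remote* if $s\le-L$, *interior* if $L<s\le n-L$, and an *edge index* otherwise. Every tail of $\psi$ has generating function $g/\phi$, where $g$ is a polynomial of degree at most $p_0+q_0$. Hence, for some $\lambda<1$,

$$|e_s(t)|\le C\lambda^{t-\max(s,1)}|e_s|,\qquad |e_s|\le C\lambda^{\max(-s,0)}.\tag{8}$$

It follows that these quantities are uniformly negligible:

- $V(e_s)-v$ and $2V(e_s,e_t)-v_{|s-t|}$, for distinct interior $s,t$;
- $V(e_s,e_t)$, for $|s-t|>L$;
- $\{V(e_b)-w_b\}/|e_b|^2$, for edge indices with $e_b\neq0$.

Let $S^*$ be the sum of $Z_s^2$ over interior $s$. Truncation at $xN$ and Markov's inequality give

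$$P(S^*>xN)\le Cx^{-a}.\tag{9}$$

By (1), $S^*/N$ converges in law to a variable $S_0$ with $Ee^{-uS_0}=\exp\{-\Gamma(1-a)u^a\}$. Thus

$$ES_0^{-a}=\frac1{\Gamma(a)}\int_0^\infty u^{a-1}e^{-\Gamma(1-a)u^a}\,du=A_\alpha.$$

For a suitably small $y_1>0$, $P(Z^2\le y)$ is at most $\exp(-cy^{-a})$ when $y\ge y_1$, and at most $C\sqrt y\le1/2$ when $y\le y_1$. Since $P(S^*\le y)\le P(Z^2\le y)^{n-2L}$, we obtain

$$\limsup_nE(N/S^*)^k<\infty\quad\text{for every }k>0,\qquad nE(S^*)^{-a}\to A_\alpha.\tag{10}$$

*A.3 Reduction to One Accident*

Fix $0<\eta<a\tau/4$, and put $u^2=Nn^{-\eta/a}$ and $y_0^2=NL^{-1/a}$. A non-remote index $s$ is *large* if $|Z_s|>u$, which has probability asymptotic to $n^{\eta-1}$. An *accident* is a large edge index, or a pair of large indices at distance at most $L$. Let $U$ be the sum of $Z_se_s$ over all indices that are not large.

Let $G$ be the event that:

1. there is at most one accident;
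2. at least four non-remote indices have $|Z_s|\ge y_0$, and none has $|Z_s|>n^{3/\alpha}$;
3. both $|U|^2$ and the sum of $Z_s^2$ over non-remote, non-large indices are at most $CNn^{-\eta(1/a-1)}$.

Then

$$P(G^c)=O(L^2n^{4\eta-2})=o(\epsilon^a/n).\tag{11}$$

For condition 1, use a union bound. Two disjoint pairs cost $O(n^2L^2n^{4\eta-4})$, and every other way of forming two accidents costs $O(L^2n^{3\eta-2})$. For condition 2, the count is binomial with mean asymptotic to $L$, and the upper bound fails with probability $O(n^{-2})$.

For condition 3, apply Chernoff's bound to the variables $u^{-2}Z_s^2\,1\{|Z_s|\le u\}$. They lie in $[0,1]$ and have total mean $O(n^\eta)$. Convolution with $\psi$ is bounded on $\ell^2$, and the remote part of $U$ has negligible $a$th moment by (8).

On $G$, let $\xi$ be the sum of $Z_se_s$ over the indices in the accident, with $\xi=0$ if there is none. A pair accident consists of interior indices. Let $I$ be the set of the other large indices, and put $S=\sum_IZ_s^2$. Each member of $I$ is interior and farther than $L$ from every other large index. At least two members have $|Z_s|\ge y_0$. Since $|U|=o(y_0)$, we have uniformly on $G$

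$$V(X)=V(\xi)+Sv+o(|X|^2),\qquad|X|^2\asymp|\xi|^2+S,\tag{12}$$

$$\frac{\partial V(X)}{\partial Z_s}=2V(e_s,X)=2Z_s\{v+o(1)\}\qquad(s\in I,\ |Z_s|\ge y_0).\tag{13}$$

By (12), $\overline{V(X)}$ is within $o(1)$ of $\mathcal K$. On $\mathcal A\cap G$ it is therefore within $o(1)$ of $\mathcal K_0$, and so bounded away from $\bar v$. Consequently an accident occurs, and

$$Z_t^2|e_t|^2\ge c|X|^2\quad\text{for each index }t\text{ in the accident}.\tag{14}$$

For an edge accident, (14) is immediate from (12). For a pair with values $y,y'$, we have $V(X)=(y^2+y'^2+S)v+O(|yy'|)+o(|X|^2)$, which forces $|yy'|\ge c|X|^2$. Also $y^2+y'^2\le C|X|^2$, because $\sup_{j\ge1}|\gamma_j|<\gamma_0$. Together these give (14).

*A.4 Cancellation Is Unlikely*

A real rational function $g$ of bounded degree has a bounded number of intervals of monotonicity. Hence $\{z:|g(z)|\le d,\ |g'(z)|\ge d'\}$ has Lebesgue measure at most $Cd/d'$. By (1),

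$$P\{|Z_s|\ge y_0,\ |g(Z_s)|\le d,\ |g'(Z_s)|\ge d'\}\le Cy_0^{-1-\alpha}d/d'.\tag{15}$$

For $T$ an integer power of two, let $\mathcal A_T=\mathcal A\cap G\cap\{TN\le|X|^2<2TN\}$. This event is empty unless $T\ge cL^{-1/a}$. On $\mathcal A_T$, take $s\in I$ with $|Z_s|\ge y_0$. By (13), homogeneity and the hypothesis on $\mathcal K_0$, some coordinate of $\Phi(V(X))$ has derivative in $Z_s$ of modulus at least $cy_0/(TN)$. Its value is $O(\epsilon)$.

By (15), given all the other innovations, these requirements on $Z_s$ have probability at most

$$C\epsilon TNy_0^{-2-\alpha}=C\epsilon TL^{1+1/a}/n.\tag{16}$$

By (14), the other innovations must contain either a pair at distance at most $L$ with both squares at least $cTN$, or an edge index with such a square. These events have probabilities at most $CLT^{-2a}/n$ and $CLT^{-a}/n$. We multiply by (16) and sum over $s$, or use these probabilities alone if that is better. This gives

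$$P(\mathcal A_T,\text{ pair})\le\frac{L^C}{n}T^{-2a}\min(1,\epsilon T),\qquad P(\mathcal A_T,\text{ edge})\le\frac{L^C}{n}T^{-a}\min(1,\epsilon T).\tag{17}$$

Summing the first bound over $T$,

$$P(\mathcal A\cap G,\text{ pair})\le L^C\epsilon^{\min(1,\alpha)}/n=o(\epsilon^a/n).\tag{18}$$

The second bound, summed over $T\le\epsilon^{-1}L^{1-J}$, is at most $L^{C-(J-1)(1-a)}\epsilon^a/n$. Fix $J>1/a$ so large that this is $o(\epsilon^a/n)$. By (14), the rest of $\mathcal A\cap G$ lies in the union, over edge indices $b$, of the events

$$E_b=\{Z_b^2|e_b|^2\ge N\epsilon^{-1}L^{-J}\}.$$

These events are independent, and $P(E_b)\le CL^{aJ}\epsilon^a/n$. Bonferroni's inequalities give

$$P(\mathcal A)=\sum_bP(\mathcal A\cap E_b)+o(\epsilon^a/n).\tag{19}$$

*A.5 The Main Term*

Let $Y=X-Z_be_b$. Fix $J'>J+1/a$ and put $\eta'=\eta(1/a-1)/3$. Let $H_b$ be the event

$$y_0^2\le S^*\le NL^{J'},\qquad|V(Y)-S^*v|\le S^*n^{-\eta'},\qquad|V(e_b,Y)|\le n^\eta|e_b|.$$

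It is independent of $Z_b$. With probability $1-O(Ln^{2\eta-1})$, $G$ holds and there is no accident. Conditions 2 and 3 then give the lower bound on $S^*$ and the bound on $V(Y)$. By (8) and $\sup_tE|Y_t|^a\le C$, we also have $E|V(e_b,Y)|^a\le C|e_b|^a$. Together with (9), this gives $P(H_b^c)\le CL^{-aJ'}$ uniformly in $b$. There are $3L$ edge indices, so we may replace $E_b$ by $E_b\cap H_b$ in (19).

On $E_b\cap H_b$, the ratio $\delta=S^*/(Z_b^2|e_b|^2)$ is at most $\epsilon L^{J+J'}$. Up to a negligible term,

$$\frac{V(X)}{Z_b^2|e_b|^2}=\bar w_b+\delta v+O(\delta n^{-\eta'})+O\{n^\eta(\epsilon L^J/N)^{1/2}\}.$$

Both errors are $o(\epsilon)$, the second because $\epsilon N\ge n^\tau$. Also $\delta^2=o(\epsilon)$. Hence, uniformly in $b$,

$$\Phi(V(X))=\Phi(\bar w_b)+\delta\,D\Phi(\bar w_b)v+o(\epsilon).\tag{20}$$

We first bound the terms of (19). If $\mathcal A\cap E_b\cap H_b$ is non-empty, then $\bar w_b$ is within $o(1)$ of $\mathcal K_0$. Since $w_b\to v$ as the position moves inward, only the positions $b\le0$ and a fixed finite set of others can contribute. For those that do, $\|D\Phi(\bar w_b)v\|\ge c$, so (20) confines $\delta$ to a non-random interval of length $C\epsilon$. Given $S^*$, the density of $\delta$ is at most $C|e_b|^\alpha(S^*)^{-a}\delta^{a-1}$, by (1). Thus (10) gives

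$$P(\mathcal A\cap E_b\cap H_b)\le C|e_b|^\alpha\epsilon^a/n.$$

By (8) these bounds are summable over the contributing positions. We may therefore take the limit one position at a time, and the resulting sum is finite.

Fix a position $b$. If $\Phi(w_b)\ne0$, the event is eventually empty. If $\Phi(w_b)=0$, then by (20) and homogeneity it lies between two events of the form

$$H_b\cap\{Z_b^2\ge(1+o(1))\,S^*\|D\Phi(w_b)v\|/\epsilon\}.$$

Such events are contained in $E_b$, because $J>1/a$. By independence, (1) and (10), their probabilities are asymptotic to $A_\alpha\|D\Phi(w_b)v\|^{-a}\epsilon^a/n$. This proves the Proposition. $\square$

*A.6 Completion of the Proof*

Take $M=m$, and let $\Phi(w)$ consist of the lag coordinates $1,\dots,m$ of $w$ divided by $w_0$. Then $\Phi(v)\ne0$, and at any zero $w$ of $\Phi$ we have $D\Phi(w)v=\boldsymbol\gamma/w_0\ne0$. The edge vectors at which $\Phi$ vanishes are exactly those of silent innovations. So (7) gives (4), uniformly because the sequence $\epsilon$ was arbitrary.

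By A.5, all but $o(\epsilon^a/n)$ of the probability comes from events $E_b\cap H_b$ with $Z_b$ silent. On these, $|Y|=o(|X|)$. Finally, (3) places each acceptance region between two sets of the form $\{\|\mathbf r\|\le(1+o(1))\sqrt\ell\,\epsilon_n\}$. This gives (5). $\square$

## APPENDIX B: PROOF OF THEOREM 2

Consider an IID symmetric stable sample $Z$ of index $\alpha'$, where $|\alpha'-\alpha|\le\log^{-2}n$. The following bounds are uniform in such $\alpha'$. We normalize every statistic by the same $\epsilon_n^{-2}$, which does not change the test.

For $x\ge2$, $P(|Z_1Z_2|>x)\le Cx^{-\alpha'}\log x$. Let $\Sigma_h=\sum_tZ_t^2Z_{t+h}^2$ and $0<s<\alpha$. Split the products at $(n\log n)^{1/\alpha'}$, using Jensen's inequality below that level and subadditivity of $x^{s/2}$ above it. This gives, uniformly in $h\ge1$,

$$E\Sigma_h^{s/2}\le C(n\log n)^{s/\alpha}=C(N\epsilon_n)^s.\tag{21}$$

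Given the moduli $|Z_t|$, the variable $c_h(Z)$ has second moment $\Sigma_h$. The proof of the first part of (10) is uniform in $\alpha'$. Hölder's inequality now gives

$$E|\mathbf r/\epsilon_n|^s\le C\qquad\text{for each }0<s<\alpha.\tag{22}$$

Couple the samples for different $\alpha'$ by the representation of Chambers et al. (1976),

$$Z=\frac{\sin\alpha'\Theta}{(\cos\Theta)^{1/\alpha'}}\left\{\frac{\cos((1-\alpha')\Theta)}{\mathcal E}\right\}^{(1-\alpha')/\alpha'},$$

where $\Theta$ is uniform on $(-\pi/2,\pi/2)$ and $\mathcal E$ is an independent standard exponential variable. The sign of $Z$ is that of $\Theta$, and

$$|\partial\log|Z|/\partial\alpha'|\le C(1+|\log\cos\Theta|+|\log\mathcal E|).$$

Passing from $\alpha$ to $\alpha'$ therefore multiplies the $Z_t$ by factors that are uniformly $1+O_p(1/\log n)$ and independent of the signs. It multiplies $c_0$ by $1+o_p(1)$, and changes $c_h$ by a term with conditional second moment $o_p(\Sigma_h)$. So the null limit holds uniformly in $\alpha'$.

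Let $H_{n,\alpha'}(x)$ be the probability that the $j$th largest simulated statistic is at least $x$. The limit law is continuous, so $H_{n,\alpha'}(x)\to P(\Lambda\ge x)$ uniformly in $x$ and $\alpha'$. By (3) and compactness, $\hat D\asymp Q_{\rm BP}$. Hence (22) and $j\ge2$ give $H_{n,\alpha'}(x)\le Cx^{-s}$.

If $\mathcal T_n$ is the observed statistic, the type II error is $EH_{n,\hat\alpha}(\mathcal T_n)$. Put $d_n=n^{-3/2}\sqrt{\log n}$ and $x_n=\epsilon_n^{-2}n^{-2\tau}$, with $\tau$ small and $s$ close to $\alpha$. The event $|\hat\alpha-\alpha|>\log^{-2}n$ contributes $o(d_n)$. Outside it, we fix $x_0>1$ and consider three ranges.

- The range $\mathcal T_n>x_n$ contributes at most $Cx_n^{-s}=o(d_n)$.
- By (4), $P(\mathcal T_n\le x)\le Cd_nx^{\alpha/4}$ for $1\le x\le x_n$. A dyadic sum shows that $x_0<\mathcal T_n\le x_n$ contributes at most $Cd_nx_0^{\alpha/4-s}$.
- On $[0,x_0]$, (5) gives $P(\mathcal T_n\le x)/d_n\to A_\alpha\kappa\|\boldsymbol\gamma\|^{-a}x^{\alpha/4}$.

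Let $n\to\infty$ and then $x_0\to\infty$. The result follows from $\int_0^\infty P(\Lambda\ge x)\,d(x^{\alpha/4})=E\Lambda^{\alpha/4}$. $\square$

## APPENDIX C: PROOF OF THEOREM 3

*C.1 The Upper Bound*

Use Appendix A with $\epsilon=\sqrt{\ell_n}\,\epsilon_n$ and $\Phi$ as in A.6. Since $c_0^*\le c_0(X)$, acceptance implies $\mathcal A$. Thus (11), (14) and (18) apply, and only edge accidents remain.

For an edge accident, $\xi$ is negligible on $(2L,n-L]$, so $c_0^*\le CS$. Suppose $TN\le S<2TN$, and fix $1\le h\le m$ with $\gamma_h\ne0$. Choose $s\in I$ such that $|Z_s|\ge y_0$ and $|Z_s|$ is not the largest in $I$. Acceptance gives $|c_h(X)|\le C\epsilon TN$, and (13) gives $|\partial c_h(X)/\partial Z_s|\ge cy_0$. By (15), the bound (16) holds again.

The other innovations must now satisfy two independent conditions. Some edge index has $Z_b^2\ge cTN$, and the interior squares other than $Z_s^2$ sum to at least $TN/2$. By (9), the joint probability is at most $CLT^{-2a}/n$. The same bound holds, without choosing $s$, for the edge condition together with $S^*\ge TN$.

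Edge accidents therefore obey the first bound in (17). The type II error is at most $L^C\epsilon^{\min(1,\alpha)}/n+O(L^2n^{4\eta-2})$, and $\eta$ is arbitrarily small.

*C.2 The Lower Bound*

**LEMMA.** *Let the errors be symmetric stable. Let $0<|\sigma_0|<1/2$, $\delta>0$ and $0<\zeta_n\to0$, and put $\Sigma=\sum_{i=1}^nZ_i^2$. For large $n$, with probability at least $c(\delta)\zeta_n/n$, there is a $\sigma$ such that*

$$|\sigma-\sigma_0|\le\zeta_n,\qquad|V(X)/\Sigma-v-\sigma v_1|\le\delta\epsilon_n,\qquad c_0^*\ge c'\Sigma.$$

*Here $c(\delta)>0$, and $c'>0$ does not depend on $\delta$.*

*Proof.* Take $n/4<t<n/3$ and $n/2<s<2n/3$. Let $Y$ and $\Sigma'$ be $X$ and $\Sigma$ with $Z_t,Z_{t+1},Z_s$ set to zero, and expand $V(Y)$ in the innovations. By (8), the diagonal terms sum to $\Sigma'v+O_p(1)$. The off-diagonal terms are orthogonal given the moduli, and their coefficients decay geometrically in the lag and into the pre-sample period. By (21), their sum is $O_p(N\epsilon_n)$. So for a large constant $K_0$, with probability at least $1/2$,

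$$\Sigma'\le K_0N,\qquad|V(Y)-\Sigma'v|\le K_0N\epsilon_n,\qquad|V(e_i,Y)|\le K_0\quad(i=t,t+1,s).$$

Condition on such values. Write $(Z_t,Z_{t+1},Z_s)=\sqrt{TN}\,z$, where $T$ is a large constant. Restrict $z$ to a fixed closed ball that avoids the coordinate planes and whose centre satisfies $z_1z_2/|z|^2=\sigma_0$. Then

$$V(X)/\Sigma=v+\sigma v_1+O(\epsilon_n/T)+o(\epsilon_n),\qquad\sigma=\frac{z_1z_2}{|z|^2+\Sigma'/(TN)}.$$

For large $T$ the error is at most $\delta\epsilon_n$. Also $c_0^*\ge c'\Sigma$, because $|Y|^2\le CK_0N$ and the three responses lie in the middle of the sample.

The derivative $\partial\sigma/\partial z_3$ is bounded and bounded away from zero on the ball. Hence the set where $|\sigma-\sigma_0|\le\zeta_n$ has volume at least $c\zeta_n$. As $f(x)\ge c|x|^{-1-\alpha}$ for large $|x|$, its probability is at least $c(\delta)\zeta_n/n^3$.

For large $T$ the three chosen innovations are the largest in modulus among $Z_1,\dots,Z_n$, so different choices of $(t,s)$ give disjoint events. The number of choices is of order $n^2$. $\square$

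For the AR(1) model with coefficient $\varphi\ne0$, take $\sigma_0=-\varphi/(1+\varphi^2)$. Then $v+\sigma_0v_1$ vanishes at all positive lags. With $\zeta_n=\delta\epsilon_n$, the event in the Lemma gives $\|\mathbf r^*\|\le C\delta\epsilon_n$. For small $\delta$ the test accepts, so its type II error is at least $c\epsilon_n/n$. $\square$

## APPENDIX D: PROOF OF THEOREM 4

*D.1 The Residual Autocorrelations as a Function of $V$*

Take $M=m+p$. For fixed polynomials $\pi_j$, the sums in (6) and the lagged products of the residuals are linear in $V(X)$. Indeed, each is the corresponding sum for the zero-padded series, less a combination of corner products. The residual autocorrelations therefore equal $\Phi(V(X))$, where $\Phi$ is rational and homogeneous of degree zero.

Define $\mathcal K^\infty$ like $\mathcal K$, but with all lags and corner products retained, in the product topology. It is compact and projects onto $\mathcal K$ for every $M$. Each of its points is a positive multiple of $w+tv$, $t\ge0$, where $w$ is generated by a non-zero sequence $\xi$ of one of these kinds:

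1. an interior sequence with generating function $g/\phi$, where $g$ is a polynomial;
2. a sequence on $\{1,2,\dots\}$ with such a generating function, placed at the left end;
3. the sequence $(\psi_0,\dots,\psi_j)$, ending at the last observation.

Taking the closure adds no other kind. The normalized vectors tend to $\bar v$ when $t$, the distance within a pair, or the inward distance of a position tends to infinity. For normalized pre-sample responses, $g$ stays in a compact set of non-zero polynomials of bounded degree.

At $w+tv$, each sum in (6) is the sum for $\xi$ plus $t$ times the sum for an interior copy of $\psi$. We check by induction that the denominators are positive. If this holds up to stage $j$, then $|k_1|,\dots,|k_j|\le1$, so by the Schur–Cohn recursion $\pi_j$ has no zero in $|z|<1$.

For kinds 1 and 3, $\pi_j(B)\xi$ is non-zero at the first non-zero entry of $\xi$. For kind 2, $\pi_j(B^{-1})\xi_i$ cannot vanish for all $i\ge1$, since that recurrence has no non-zero solution tending to zero. This completes the induction. The residual sum of squares is also positive, because filtering retains the first non-zero entry of $\xi$. So the denominators of $\Phi$ do not vanish on $\mathcal K$.

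*D.2 Proof of Part (a)*

Let $\pi$ be the polynomial fitted at $w+tv$, and put $\chi=\pi\theta/\phi$. Both depend smoothly on $t$. We have $\chi\ne1$, since $\pi\theta=\phi$ would imply $q_0=0$ and $p_0\le p$.

We use the following fact. Let $P$ be a real polynomial with $P(0)=1$ and no zero in $|z|<1$. *If $|P/\phi|^2$ is a trigonometric polynomial of degree $d$ on $|z|=1$, then $P/\phi$ is a polynomial of degree $d$.* To see this, note that $P(1/z)/\phi(1/z)$ is finite and non-zero at every zero of $\phi$. Hence $P/\phi$ has no poles, and its constant term is one.

At $v$, the residual lagged products are the Fourier coefficients of $|\chi|^2$, which by this fact is not constant. Hence $\Phi(v)\ne0$ for large $m$.

At $w+tv$ they are the Fourier coefficients of

$$F_t=|\pi|^2\,\frac{t|\theta|^2+|g|^2}{|\phi|^2}\quad\text{(kinds 1, 2)},\qquad F_t=t|\chi|^2+|\chi_{\le j}|^2\quad\text{(kind 3)},$$

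where $\chi_{\le j}$ is the power series of $\chi$ truncated after $z^j$. Suppose that $\Phi_h=0$ and $D\Phi_h\,v=0$ at this point for every $h\ge1$. Then $F_t$ and $\partial_tF_t$ are constant on the circle, say $C_1$ and $C_2$. We show that this is impossible.

For kinds 1 and 2, differentiating in $t$ and multiplying by $|\pi|^2$ gives

$$|\pi^2\theta/\phi|^2=C_2|\pi|^2-C_1\,\partial_t|\pi|^2.$$

So $\pi^2\theta/\phi$ is a polynomial of degree at most $p$. As $\phi$ is coprime to $\theta$ and has simple zeros, it divides $\pi$. The degree is then at least $p_0+q_0>p$, a contradiction.

For kind 3 with $t>0$, constancy of $F_t$ makes $\chi$ a polynomial, of degree $d\ge1$ and with leading coefficient $\chi_d$. The $d$th Fourier coefficient of $F_t$ is then $(t+1\{j\ge d\})\chi_d\ne0$, a contradiction.

For kind 3 with $t=0$, constancy of $F_0$ gives $\chi_{\le j}=1$. Also $\partial_tF_t$ equals $|\chi|^2$ plus a trigonometric polynomial of degree at most $j$. Hence $\chi$ is a polynomial of degree at most $j$, so $\chi=1$, again a contradiction.

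The compact sets $\{w\in\mathcal K^\infty:\Phi_h(w)=D\Phi_h(w)v=0,\ 1\le h\le m\}$ thus decrease to the empty set. They are therefore empty for all large $m$, and the Proposition applies. With (3), it gives the stated asymptotic formula.

The last innovation is of kind 3 with $j=0$. There $\pi=1$ at $t=0$, and $F_t=1+t|\chi|^2$. So $\Phi(w)=0$ and $D\Phi(w)v=\boldsymbol\gamma$, which gives the lower bound on $K$.

*D.3 Proof of Part (b)*

Let $P_\sigma=1+\sigma(z+z^{-1})$ and $\sigma_0=-\varphi/(1+\varphi^2)$. Up to a constant factor, the lag coordinates of $v+(\sigma_0+\zeta)v_1$ are the Fourier coefficients of

$$\frac{P_{\sigma_0+\zeta}}{P_{\sigma_0}^2}=\frac1{P_{\sigma_0-\zeta}}+O(\zeta^2).$$

The first term on the right is an AR(1) spectrum. With zero corner products the Burg fit reproduces it exactly, so $\Phi$ vanishes there. The argument of D.1 did not use simple zeros, so $\Phi$ is smooth nearby.

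Apply the Lemma with $\zeta_n=(\delta\epsilon_n)^{1/2}$. With probability at least $c\epsilon_n^{1/2}/n$, we have $\|\Phi(V(X))\|\le C\delta\epsilon_n$, where $C$ does not depend on $\delta$. For small $\delta$, both tests then accept. $\square$
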